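# THE WORST-CASE RATE OF A DIRECT METHOD FOR THE LINEAR COMPLEMENTARITY PROBLEM WITH A SECTORIAL M-MATRIX

Claude

*Autonomous unpublished manuscript*

Monotone discretizations of obstacle problems and optimal stopping problems for Markov chains both lead to the linear complementarity problem: find $u\in R^n$ such that

$$Au\ge b,\qquad u\ge 0,\qquad u^T(Au-b)=0, \tag{1}$$

where $A$ is a nonsingular M-matrix. For symmetric $A$, Zhou [1] solved (1) by a direct method, Algorithm DM, which enlarges a subscript set and solves one linear system in each step. The procedure goes back to Chandrasekaran [2]. It is also the form taken by the primal-dual active set method [3] and by policy iteration [4] when they start from zero.

The symmetry assumed in [1] is not needed for finite termination, but it affects the speed. Let $\kappa$ be the condition number defined in (3) below. The usual comparison with Jacobi or value iteration shows that $O(\kappa\log(1/\varepsilon))$ steps reduce the error by a factor $\varepsilon$ (see [5] for Markov decision problems). For the symmetric matrices of PageRank problems, Cui, Wei and Yang [6] recently replaced $\kappa$ by $\sqrt\kappa$, up to logarithms, for a thresholded form of the algorithm; see also [7]. The argument of [6] uses the orthogonality of successive corrections, which fails without symmetry. The dependence on the mesh size is studied in [8].

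We ask how much speed is lost when symmetry is lost. The answer is governed by an angle. Among M-matrices whose numerical range lies in the sector $|\arg z|\le\varphi<\pi/2$, the worst-case number of steps is, up to absolute constants and for $\kappa\ge12$, $\varepsilon\le1/2$,

$$\kappa^{\frac{\pi}{2(\pi-\varphi)}}\,\log(1/\varepsilon).$$

Thus every exponent in $[1/2,1)$ occurs. We know of no earlier bound with an exponent below $1$ for this class when $\varphi>0$. The proof also determines, for coercive problems of a given angle, the best exponent in Feischl's quasi-orthogonality estimate for Galerkin approximations [9].

Our notation follows [1]. For $J\subset N=\{1,\dots,n\}$, the symbols $x(J)$ and $A(J)$ stand for the corresponding subvector and principal submatrix. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_A^2=x^TAx$. We consider real matrices with

$$a_{ij}\le0\quad(i\ne j),\qquad x^TAx>0\quad(x\in R^n,\ x\neq0). \tag{2}$$

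Every principal submatrix of such a matrix has a nonnegative inverse, and (1) has a unique solution $u$ ([10, Chapters 6 and 10]). Let $P=\{i:u_i>0\}$, so that $(Au-b)(P)=0$. Put

$$\lambda=\lambda_{\min}\big((A+A^T)/2\big),\qquad \Lambda=\max_i a_{ii},\qquad \kappa=\Lambda/\lambda\ge1. \tag{3}$$

For symmetric $A$, $\kappa$ is at most the spectral condition number.

Let $0\le\varphi<\pi/2$. We say that a real matrix $B$ has *angle at most* $\varphi$ if $x^*Bx$ lies in the closed sector $|\arg z|\le\varphi$ for every complex vector $x$. Each matrix satisfying (2) has this property for some $\varphi$, and $\varphi=0$ gives the Stieltjes matrices. With $\varphi$ we always associate the number

$$\alpha=2-2\varphi/\pi\in(1,2]. \tag{4}$$

We begin with a standard comparison argument.

**Lemma 1.** *Suppose (2) holds and $J\subset P$. Let $w$ vanish outside $J$ and satisfy $A(J)w(J)=b(J)$, and let $M=\{i\notin J:(Aw-b)_i<0\}$. Then $w\le u$ and $M\subset P$. If $M=\emptyset$, then $w=u$.*

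*Proof.* Let $v=u-w$. Outside $J$ we have $v=u\ge0$, and $(Av)(J)=0$. Hence $A(J)v(J)\ge0$, and so $v\ge0$. For $i\in M$,

$$a_{ii}u_i=a_{ii}v_i\ge(Av)_i=(Au-b)_i-(Aw-b)_i>0,$$

so $i\in P$. Finally, $v$ vanishes outside $P$. If $M=\emptyset$, then $A(P)v(P)=(b-Aw)(P)\le0$, which gives $v\le0$. ∎

**Algorithm DM.** Choose $P_0\subset P$. For $k=0,1,\dots$ do the following.

(a) Solve $A(P_k)u^{(k)}(P_k)=b(P_k)$, and set $u^{(k)}_i=0$ for $i\notin P_k$.

(b) Find $M_k=\{i\notin P_k:(Au^{(k)}-b)_i<0\}$.

(c) If $M_k=\emptyset$, stop. Otherwise put $P_{k+1}=P_k\cup M_k$.

The choice $P_0=\emptyset$ is always available. It gives $u^{(0)}=0$ and $P_1=\{i:b_i>0\}$, the starting set of [1]. By Lemma 1, all the sets $P_k$ lie in $P$, and the algorithm stops at some $k_0\le|P|-|P_0|$ with $u^{(k_0)}=u$. In particular, any subset of $P$ is a valid start, as suggested in [1, Remark 2]. For $k>k_0$ we put $u^{(k)}=u$, $P_k=P$ and $M_k=\emptyset$.

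The first two theorems determine the worst-case rate.

**Theorem 1.** *Suppose $A$ satisfies (2) and has angle at most $\varphi$. Then, for every $b$ and every $P_0\subset P$,*

$$\sum_{k\ge0}(k+1)^{\alpha-1}\|u-u^{(k)}\|_A^2\le4\Lambda\|u-u^{(0)}\|^2. \tag{5}$$

*Moreover, with $L=\lfloor(32\kappa)^{1/\alpha}\rfloor$,*

$$\|u-u^{(k+L)}\|\le\tfrac12\|u-u^{(k)}\|,\qquad k\ge0. \tag{6}$$

*If $k_0\ge1$, then $k_0\le L\big(1+\log_2(\|u-u^{(0)}\|/\min_{i\in P}u_i)\big)$.*

**Theorem 2.** *Let $0\le\varphi<\pi/2$, $K\ge12$ and $m\ge1$. There are a Toeplitz matrix $A$ satisfying (2), with angle at most $\varphi$ and $\kappa\le K$, and a vector $b$ with $u\neq0$, such that Algorithm DM with $P_0=\emptyset$ gives*

$$\|u-u^{(k)}\|\ge2^{-6kK^{-1/\alpha}}\|u-u^{(0)}\|,\qquad 0\le k\le m.$$

Consequently, for $K\ge12$ and $0<\varepsilon\le1/2$, the worst-case number of steps needed to reduce the error by a factor $\varepsilon$ in this class lies between

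$$\tfrac16K^{1/\alpha}\log_2(1/\varepsilon)\qquad\text{and}\qquad32K^{1/\alpha}\lceil\log_2(1/\varepsilon)\rceil .$$

The number $\alpha\pi$ is the opening of the complement of the sector. So $1/\alpha$ is the exponent which conformal mapping produces in numerical range bounds for Krylov methods (compare [11]), although the iterates of Algorithm DM need not lie in Krylov spaces.

When the nonsymmetric part is of lower order, the numerical range lies in a parabola. Then at most a logarithm is lost in comparison with the symmetric case.

**Theorem 3.** *Suppose $A$ satisfies (2) and, for some $\eta\ge0$ and all complex $x$,*

$$|\mathrm{Im}\,x^*Ax|\le\eta\,\|x\|\,(\lambda\,\mathrm{Re}\,x^*Ax)^{1/2}. \tag{7}$$

*Let $R=400(1+\eta^2)\kappa$. Then (6) holds for every $b$ and every $P_0\subset P$ with $L=\lceil\sqrt R\,\ln R\rceil$.*

The last theorem measures how much orthogonality survives without symmetry. It needs no sign condition.

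**Theorem 4.** *Let $A$ be a real matrix with positive definite symmetric part and angle at most $\varphi$. Let $u\in R^n$, let $V_0\subset V_1\subset\cdots$ be subspaces of $R^n$, and define $u^{(k)}\in V_k$ by $A(u-u^{(k)})\perp V_k$. Then, for every $L\ge1$,*

$$\sum_{k=0}^{L-1}\|u^{(k+1)}-u^{(k)}\|_A^2\le\frac{28}{\cos^2\varphi}\,L^{2\varphi/\pi}\,\|u-u^{(0)}\|_A^2 .$$

*For every $\varphi$ and $L$ there is an example in which the left side is at least $\frac13L^{2\varphi/\pi}\|u-u^{(0)}\|_A^2>0$.*

Feischl [9] proved an estimate of this form with a factor $O(L^{1-\delta})$, for some $\delta>0$, under the weaker hypothesis of uniform inf-sup stability.

Four more lemmas prepare the proofs. Write

$$v^{(k)}=u-u^{(k)},\qquad d^{(k)}=u^{(k+1)}-u^{(k)},\qquad E_k=\|v^{(k)}\|_A^2,\qquad D_k=\|d^{(k)}\|_A^2 .$$

In the setting of Theorem 4 we have $v^{(j)}-v^{(k)}\in V_k$ for $j\le k$. Also $v^{(k)}=d^{(k)}+v^{(k+1)}$ with $d^{(k)}\in V_{k+1}$, so that $(d^{(k)})^TAv^{(k)}=D_k$. Therefore

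$$(v^{(j)})^TAv^{(k)}=E_k\quad(j\le k),\qquad (v^{(k+1)})^TAv^{(k)}=E_k-D_k. \tag{8}$$

These identities hold for Algorithm DM as well. Indeed, $P_k\subset P$ gives $(Av^{(k)})(P_k)=0$, and we may take for $V_k$ the space of vectors supported in $P_k$.

The next lemma contains all further information drawn from the selection rule (b). Comparing errors with residuals over a block of steps is also the approach of [6].

**Lemma 2.** *Suppose (2) holds. The errors of Algorithm DM satisfy $0\le v^{(k+1)}\le v^{(k)}$, and for all $\omega_0,\dots,\omega_{L-1}\ge0$,*

$$\Big(\sum_{k<L}\omega_kE_k\Big)^2\le\Lambda\|v^{(0)}\|^2\sum_{k<L}\omega_k^2D_k. \tag{9}$$

*Proof.* Let $r^{(k)}$ be the positive part of $b-Au^{(k)}$. Its support is $M_k$. The vector $d^{(k)}$ is supported in $P_{k+1}$, where $Ad^{(k)}$ agrees with $r^{(k)}$. Hence $d^{(k)}\ge0$, which with Lemma 1 proves the first assertion.

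For $i\in M_k$ we have $r^{(k)}_i=(Ad^{(k)})_i\le\Lambda d^{(k)}_i$. Thus

$$\|r^{(k)}\|^2\le\Lambda\,(d^{(k)})^Tr^{(k)}=\Lambda D_k .$$

The vector $v^{(0)}$ is nonnegative and supported in $P$, and on $P$ we have $Av^{(k)}=b-Au^{(k)}\le r^{(k)}$. By (8),

$$E_k=(v^{(0)})^TAv^{(k)}\le(v^{(0)})^Tr^{(k)}.$$

The sets $M_k$ are disjoint, so the vectors $r^{(k)}$ are orthogonal. Consequently

$$\sum_{k<L}\omega_kE_k\le\|v^{(0)}\|\,\Big\|\sum_{k<L}\omega_kr^{(k)}\Big\|\le\|v^{(0)}\|\Big(\Lambda\sum_{k<L}\omega_k^2D_k\Big)^{1/2}.\qquad∎$$

We must now bound the $D_k$ by the $E_k$. The identities (8) give no information about $(v^{(j)})^TAv^{(k)}$ for $j\ge k+2$, so we need a consequence of the sector condition in which these terms are absent. We obtain it from a Fourier multiplier, a device familiar from the stability theory of multistep methods [12]. Define

$$f(z)=(1-z)^{\alpha-1}(1+z)^{3-\alpha}=\sum_{l\ge0}f_lz^l,$$

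and put $f_l=0$ for $l<0$. We have $f_0=1$. Both exponents are positive, so the series converges absolutely for $|z|\le1$.

**Lemma 3.** *If a real matrix $B$ has angle at most $\varphi$, then for all real vectors $x^{(0)},\dots,x^{(L)}$,*

$$\sum_{j,k=0}^Lf_{k-j+1}\,(x^{(j)})^TBx^{(k)}\ge0 .$$

*Proof.* Let $z=e^{\mathrm i\theta}$ with $0<\theta<\pi$. Then $\arg(1-z)=(\theta-\pi)/2$ and $\arg(1+z)=\theta/2$. Hence $z^{-1}f(z)$ has argument

$$-\theta+(\alpha-1)\frac{\theta-\pi}2+(3-\alpha)\frac\theta2=-(\alpha-1)\frac\pi2=-\Big(\frac\pi2-\varphi\Big).$$

For $-\pi<\theta<0$ its argument is $\pi/2-\varphi$, by conjugation.

Put $x(\theta)=\sum_kx^{(k)}e^{-\mathrm ik\theta}$. By the sector condition, the function

$$e^{-\mathrm i\theta}f(e^{\mathrm i\theta})\;x(\theta)^*Bx(\theta)$$

has nonnegative real part. Its mean over $(-\pi,\pi)$ is the real number displayed in the lemma. ∎

For a real sequence $\omega_0,\omega_1,\dots$ define

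$$c_l=\sum_{j=0}^lf_{l-j}\omega_j,\qquad y_{jk}=f_{k-j+1}\,\omega_j\omega_k .$$

**Lemma 4.** *If (8) holds, then for every such sequence and every $L\geq 0$,*

$$\sum_{j,k=0}^Ly_{jk}(v^{(j)})^TAv^{(k)}=\sum_{k<L}\omega_k\big(c_{k+1}E_k-\omega_{k+1}D_k\big)+\omega_L(c_{L+1}-\omega_{L+1})E_L. \tag{10}$$

*Proof.* We have $y_{jk}=0$ for $j\ge k+2$, while

$$y_{k+1,k}=\omega_k\omega_{k+1},\qquad\sum_{j=0}^{k+1}y_{jk}=\omega_kc_{k+1}. \tag{11}$$

For each $k$, sum over $j$ and use (8). When $k=L$, the term $j=L+1$ is missing, which gives the last term of (10). ∎

**Lemma 5.** *Let $\omega_k$ be the Taylor coefficients of $(1-z)^{-\alpha}$. Then $1=\omega_0\le\omega_1\le\cdots$, and for all $k\ge0$ and $L\ge1$,*

$$\omega_k\ge(k+1)^{\alpha-1},\qquad\sum_{k<L}\omega_k\ge\tfrac12L^\alpha,\qquad c_k\le4,\qquad\omega_k(c_{k+1}-\omega_{k+1})\le4 .$$

*Proof.* We have $\omega_k=\prod_{j=1}^k(1+(\alpha-1)/j)$, which is nondecreasing in $k$. By Bernoulli's inequality, the $j$-th factor is at least $(1+1/j)^{\alpha-1}$. This gives the first inequality, and the second follows by comparison with $\int_0^Lt^{\alpha-1}dt$.

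Let $p=3-\alpha\in[1,2)$. The generating function of the $c_k$ is $(1+z)^p/(1-z)$, so $c_k=\sum_{l\le k}\binom pl$. The terms with $l\le2$ are nonnegative. From $l=2$ on, the terms alternate in sign and do not increase in modulus. Hence $c_k\le1+p+p(p-1)/2\le4$.

Finally, $\omega_k(c_{k+1}-\omega_{k+1})\le\omega_k(4-\omega_k)\le4$. ∎

**Proof of Theorem 1.** Take the weights of Lemma 5 and put $X=\sum_{k\ge0}\omega_kE_k$, which is a finite sum. Apply Lemma 3 with $B=A$ and $x^{(k)}=\omega_kv^{(k)}$, $0\le k\le k_0$. Since $E_{k_0}=0$, Lemmas 4 and 5 give

$$\sum_k\omega_k^2D_k\le\sum_k\omega_k\omega_{k+1}D_k\le\sum_k\omega_kc_{k+1}E_k\le4X .$$

By (9), $X^2\le4\Lambda\|v^{(0)}\|^2X$. Thus $X\le4\Lambda\|v^{(0)}\|^2$, which implies (5).

By Lemma 2, $E_k\ge\lambda\|v^{(k)}\|^2\ge\lambda\|v^{(L)}\|^2$ for $k\le L$. Therefore

$$\tfrac12(L+1)^\alpha\lambda\|v^{(L)}\|^2\le X\le4\Lambda\|v^{(0)}\|^2 .$$

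As $(L+1)^\alpha\ge32\kappa$, this is (6) for $k=0$. The general case follows by taking $P_k\subset P$ as the starting set.

If $k_0\ge1$, then $P_{k_0-1}\ne P$. Hence

$$\min_{i\in P}u_i\le\|v^{(k_0-1)}\|\le2^{-\lfloor(k_0-1)/L\rfloor}\|v^{(0)}\|.$$

Since $k_0\le L(1+\lfloor(k_0-1)/L\rfloor)$, the last assertion follows. ∎

**Proof of Theorem 2.** We use the shifted Grünwald matrix of a one-sided fractional derivative [13], together with the support argument customary in lower bounds for gradient methods [14].

Write $(1-z)^\alpha=\sum_lg_lz^l$, with $g_l=0$ for $l<0$. Then $g_0=1$, $g_1=-\alpha$, $g_l\ge0$ for $l\ge2$, and $\sum_{l\ge2}g_l=\alpha-1\le1$. Put

$$t=(3/K)^{1/\alpha}\le\tfrac12,\qquad\rho=1-t,\qquad\mu=t^\alpha/\rho,$$

and define

$$a_{jl}=\mu\delta_{jl}-g_{l-j+1}\quad(1\le j,l\le n),\qquad b=(1,0,\dots,0)^T .$$

The off-diagonal entries are nonpositive. For complex $x$,

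$$x^*Ax=\mu\|x\|^2+\frac1{2\pi}\int_0^{2\pi}\big[-e^{-\mathrm i\theta}(1-e^{\mathrm i\theta})^\alpha\big]\,\Big|\sum_lx_le^{-\mathrm il\theta}\Big|^2d\theta .$$

The factor in brackets has argument $(1-\alpha/2)(\pi-\theta)\in[-\varphi,\varphi]$. So $A$ satisfies (2), has angle at most $\varphi$, and has $\lambda\ge\mu\ge3/K$. Thus

$$\kappa\le(\mu+\alpha)/\mu\le1+2K/3\le K.$$

Since $A^{-1}b\ge0$, the solution of (1) is $u=A^{-1}b$.

Let $w_j=\rho^j$. From $\sum_{l\ge j-1}g_{l-j+1}\rho^l=\rho^{j-1}(1-\rho)^\alpha=\mu\rho^j$ we obtain

$$(Aw-b)_j=\sum_{l>n}g_{l-j+1}\rho^l\in[0,\rho^{n+1}],\qquad 1\le j\le n .$$

Hence $\|w-u\|\le\sqrt n\,\rho^{n+1}/\mu$, which tends to $0$ as $n\to\infty$.

Because $a_{jl}=0$ for $j>l+1$, induction shows that $P_k\subset\{1,\dots,k\}$. Therefore $\|u-u^{(k)}\|^2\ge\sum_{j>k}u_j^2$. As $u^{(0)}=0$, for each fixed $k$ we get

$$\liminf_{n\to\infty}\frac{\|u-u^{(k)}\|}{\|u-u^{(0)}\|}\ge\rho^k .$$

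Now $t\le1/2$ and $t<3K^{-1/\alpha}$, so $\rho\ge4^{-t}>2^{-6K^{-1/\alpha}}$. Every sufficiently large $n$ therefore gives the required example. ∎

**Proof of Theorem 3.** Put

$$t=1/\ln R,\qquad s=\eta^2\lambda/(4t^2),\qquad\varphi=\arctan t,$$

and define $\alpha$ by (4). By (7) and the inequality between arithmetic and geometric means,

$$|\mathrm{Im}\,x^*Ax|\le t\,(\mathrm{Re}\,x^*Ax+s\|x\|^2).$$

So $A+sI$ has angle at most $\varphi$. As before, it suffices to prove (6) for $k=0$, and we may assume $\|v^{(0)}\|=1$. With the weights of Lemma 5, put

$$X=\sum_{k<L}\omega_kE_k,\qquad\Omega=\sum_{k<L}\omega_k\ge1,\qquad Q=\sum_{j,k=0}^Ly_{jk}(v^{(j)})^Tv^{(k)} .$$

Since $v^{(L)}\ge0$, we have $E_L\le\Lambda\|v^{(L)}\|^2\le\Lambda$. Lemma 3 for $B=A+sI$, together with Lemmas 4 and 5, yields

$$\sum_{k<L}\omega_k^2D_k\le4X+4\Lambda+sQ. \tag{12}$$

To bound $Q$, consider the quadratic form $q(\xi)=\sum_{j,k=0}^Ly_{jk}\xi_j\xi_k$ on $R^{L+1}$. By Lemma 3 for the $1\times1$ matrix $B=1$, it is nonnegative and hence convex. If $\xi$ is the indicator vector of $\{0,\dots,l\}$ with $l\le L$, then (11) and Lemma 5 give

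$$q(\xi)=\sum_{k<l}\omega_kc_{k+1}+\omega_l(c_{l+1}-\omega_{l+1})\le4\Omega+4\le8\Omega .$$

Any nonnegative nonincreasing $\xi$ is $\xi_0$ times a convex combination of these indicator vectors, so it satisfies $q(\xi)\le8\Omega\xi_0^2$. Apply this to $\xi_k=v^{(k)}_i$ and sum over $i$. The result is $Q\le8\Omega$.

Now (9) and (12) give $X^2\le\Lambda(4X+4\Lambda+8s\Omega)$, whence $X\le5\Lambda+3(s\Lambda\Omega)^{1/2}$. Since $X\ge\lambda\Omega\|v^{(L)}\|^2$,

$$\|v^{(L)}\|^2\le\frac{5\kappa}\Omega+3\Big(\frac{\kappa s}{\lambda\Omega}\Big)^{1/2}. \tag{13}$$

Let $T=400\kappa(1+s/\lambda)$. Since $\ln R\ge2$, we have $1\le T\le\frac14R\ln^2R\le R^2$. Also $1/\alpha\le\frac12+\varphi/\pi\le\frac12+t/\pi$. Therefore

$$T^{1/\alpha}\le\tfrac12\sqrt R\,\ln R\cdot R^{2t/\pi}=\tfrac12e^{2/\pi}\sqrt R\,\ln R\le L .$$

Thus $\Omega\ge L^\alpha/2\ge200\kappa(1+s/\lambda)$. The right side of (13) is then at most $1/40+3/\sqrt{200}<1/4$. ∎

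**Proof of Theorem 4.** Let $\gamma=2\varphi/\pi$, and take $\omega_k=1$ for all $k$. The generating function of the $c_k$ is now

$$c(z)=(1+z)\Big(\frac{1+z}{1-z}\Big)^\gamma .$$

Its coefficients are nonnegative, because those of $\ln\frac{1+z}{1-z}$ are. Lemmas 3 and 4 give

$$\sum_{k<L}D_k\le\sum_{k\le L}c_{k+1}E_k .$$

Write $A=S^{1/2}(I+H)S^{1/2}$, where $S=(A+A^T)/2$. The matrix $H$ is skew-symmetric with $\|H\|\le\tan\varphi$, so $\|I+H\|\le1/\cos\varphi$. By (8),

$$E_k=(v^{(0)})^TAv^{(k)}\le(E_0E_k)^{1/2}/\cos\varphi,$$

that is, $E_k\le E_0/\cos^2\varphi$. Taking $z=(L+1)/(L+2)$, we find

$$\sum_{k\le L}c_{k+1}\le z^{-(L+1)}c(z)\le2e(2L+3)^\gamma\le28L^\gamma .$$

This proves the upper bound.

For the example, let $A$ be the $L\times L$ lower triangular Toeplitz matrix with symbol $(1-z)^\gamma$. For $|z|=1$, $z\neq1$, the symbol is nonzero and has argument in $[-\varphi,\varphi]$. The integral representation used in the proof of Theorem 2 then shows that $A$ satisfies the hypotheses.

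Let $u=(1,\dots,1)^T$, and let $V_k$ be spanned by the first $\min(k,L)$ unit vectors. Since $A$ is lower triangular, $u^{(k)}$ is the truncation of $u$ to its first $k$ components. Hence $D_k=1$ for $k<L$. On the other hand, $E_0=u^TAu$ is the coefficient of $z^{L-1}$ in $(1-z)^{\gamma-2}$, so

$$E_0=\prod_{j=1}^{L-1}\Big(1+\frac{1-\gamma}j\Big)\le eL^{1-\gamma}.$$

Therefore $\sum_{k<L}D_k=L\ge\frac13L^\gamma E_0$. ∎

**Remark 1.** The sets $P_k$ do not change when $A$ and $b$ are replaced by $G_1AG_2$ and $G_1b$, with $G_1,G_2$ positive diagonal matrices. Every nonsingular M-matrix satisfies (2) after some such scaling [10, Chapter 6], so Theorem 1 applies to all of them in a weighted norm.

For example, optimal stopping with transition matrix $W$ and discount factor $\beta<1$ gives $A=I-\beta W$. Suppose $W$ has a positive stationary distribution $\nu$, and the numerical range of $I-W$ in $L^2(\nu)$ lies in $|\arg z|\le\varphi$. Take $G_1=G_2^{-1}=\mathrm{diag}(\nu)^{1/2}$. Then $\kappa\le1/(1-\beta)$. So policy iteration, started from immediate stopping, halves its $L^2(\nu)$ error every $O((1-\beta)^{-1/\alpha})$ steps, with no assumption of reversibility.

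**Remark 2.** Let $A=S+C$ be an upwind discretization of a convection-diffusion operator with bounded coefficients on the unit cube, with mesh size $h$ and multiplied by $h^2$. Here $S$ is the standard difference Laplacian with Dirichlet conditions, and $\|Cx\|=O(h)(x^*Sx)^{1/2}$. Suppose the scheme is coercive, that is, $x^TAx\ge\sigma x^TSx$ with $\sigma>0$ independent of $h$. Then $\lambda$ is at least a constant times $h^2$, so $\kappa=O(h^{-2})$ and (7) holds with $\eta=O(1)$. By Theorem 3, the error is halved every $O(h^{-1}\log(1/h))$ steps, whatever the load and the obstacle.

**Remark 3.** We do not know whether the logarithm in Theorem 3 is necessary. More generally, for a numerical range of arbitrary shape, we do not know whether Algorithm DM attains the conformal mapping rate of [11] up to an absolute constant in the exponent.

## References

[1] S. Z. Zhou, A direct method for the linear complementarity problem, *J. Comput. Math.*, **8** (1990), 178–182.

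[2] R. Chandrasekaran, A special case of the complementary pivot problem, *Opsearch*, **7** (1970), 263–268.

[3] M. Hintermüller, K. Ito and K. Kunisch, The primal-dual active set strategy as a semismooth Newton method, *SIAM J. Optim.*, **13** (2003), 865–888.

[4] O. Bokanowski, S. Maroso and H. Zidani, Some convergence results for Howard's algorithm, *SIAM J. Numer. Anal.*, **47** (2009), 3001–3026.

[5] B. Scherrer, Improved and generalized upper bounds on the complexity of policy iteration, *Math. Oper. Res.*, **41** (2016), 758–774.

[6] G. Cui, Z. Wei and M. Yang, Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance, arXiv:2609.12076, 2026.

[7] B. Zhou, Accelerated local algorithms for personalized and regularized PageRank, arXiv:2609.14918, 2026.

[8] I. P. A. Papadopoulos and M. Hintermüller, Mesh-dependent iteration count growth in primal-dual active set strategies, arXiv:2607.26622, 2026.

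[9] M. Feischl, Inf-sup stability implies quasi-orthogonality, *Math. Comp.*, **91** (2022), 2059–2094.

[10] A. Berman and R. J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, 1994.

[11] B. Beckermann, Image numérique, GMRES et polynômes de Faber, *C. R. Math. Acad. Sci. Paris*, **340** (2005), 855–860.

[12] O. Nevanlinna and F. Odeh, Multiplier techniques for linear multistep methods, *Numer. Funct. Anal. Optim.*, **3** (1981), 377–423.

[13] M. M. Meerschaert and C. Tadjeran, Finite difference approximations for fractional advection-dispersion flow equations, *J. Comput. Appl. Math.*, **172** (2004), 65–77.

[14] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.
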